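# The Sharp Rate in the Higher-Order No-Gap Theorem for $C^1$ Impulsive Systems with $L^1$-Control Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impulsive extension of a control-affine problem may have a smaller infimum than the problem itself. Motta, Palladino and Rampazzo proved that normality of a set of Lie bracket conditions excludes this locally, in the $L^1$-distance between canonically parameterized controls. We determine how far their theorem can be made quantitative. Let $D(N)$ be the distance from a higher-order normal extended process to the feasible processes with $|u|\le N$. For $C^1$ systems in $\mathbb R^n$ with a two-sided control and an inactive energy bound, we show that the sequence $D(2^{2^j})$ is square summable from some index on. Hence $D(N)=o((\log\log N)^{-1/2})$, however irregular the reference control is. This is optimal: every nonincreasing square-summable sequence is, up to a constant, a lower bound in some example, whose drift can have any prescribed finite smoothness. With $C^\infty$ data, $D(N)$ can still exceed $(\log\log N)^{-1-\epsilon}$. With polynomial data, no power rate depending only on the dimensions and the bracket length holds. The upper bound rests on an entropy estimate for the local distributions of the reference control.

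## 1. Introduction

An optimal control problem with unbounded controls and no coercivity may have no minimizer. The usual remedy is an impulsive extension, in which the state can jump [2]. An extended minimizer is useful for the original problem only if feasible original processes lie near it. This raises two questions:

i) Do such processes exist in every neighborhood, so that there is no local *infimum gap*?

ii) If they do, how large must their controls be?

For relaxation, Warga [17] found that normality of the Maximum Principle gives a positive answer to the first question. Impulsive versions of this fact were proved in [11, 13] and, with state constraints, in [5]. Motta, Palladino and Rampazzo [8] showed that normality of the higher-order Maximum Principle of [1] is enough when neighborhoods are defined by the uniform distance between trajectories. In [9] they reached the same conclusion for the finer $L^1$-distance $\mathrm d$ between controls, and in [10] they treated strict-sense minimizers.

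These results are qualitative. In a related direction, Guerra and Sarychev [6] estimated the size of nearly optimal controls in terms of the error in the cost. We know of no estimate in the distance $\mathrm d$ under higher-order normality.

The purpose of this paper is to answer question ii) for the theorem of [9]. Let $D(N)$ be the $\mathrm d$-distance from a higher-order normal process to the feasible processes with $|u|\le N$. Bounding the control displaces the endpoint by about $1/N$, and a bracket of length $k$ corrects this error with an arc of length $N^{-1/k}$. This suggests $D(N)=O(N^{-1/k})$, and the trajectories do converge at that rate (Remark 4.1). However, $\mathrm d$ compares controls in an arc-length parameter, so an inserted arc delays everything that follows it. Since translations in $L^1$ have no uniform modulus of continuity, one might instead expect no general rate at all.

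Both expectations are wrong. For $C^1$ systems in $\mathbb R^n$ with a two-sided control and an inactive energy bound, we prove that
$$\sum_{j\ge j_0}D\big(2^{2^j}\big)^2<\infty$$
for some $j_0$ (Theorem 3.1). We then construct examples showing that no faster decay can be guaranteed, even when a bracket of length two gives normality (Theorem 3.2). A second construction shows that the double logarithm persists for $C^\infty$ systems (Theorem 3.3).

The variations we use are those of [1, 8]. The new step is to imitate the delay by changing the values of the control within very short intervals (Lemma 4.4). To bound the cost of doing so, we combine Neyman's entropy estimate for martingales of probabilities [12] with a multiscale transport bound that goes back to Dudley [3]. Finding a good scale in this way resembles Tao's entropy decrement argument [16]. The exponent $1/2$ is the one in the maximal variation of a bounded martingale [14].

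### 1.1. Notations

We follow [9], with state space $\mathbb R^n$. The data are a closed cone $\mathcal C\subseteq\mathbb R^m$, a closed target $\mathcal S\subseteq\mathbb R_+\times\mathbb R^n$, an energy bound $K\in(0,+\infty]$, and the system
$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad x(0)=\check x,\qquad u\in L^1([0,T],\mathcal C).\tag{1}$$
Its solutions are the *strict-sense processes*. They are feasible if $(T,x(T))\in\mathcal S$ and $\|u\|_{L^1}\le K$.

Write $\omega=(w^0,w)$ and $Y=(y^0,y)$, and set
$$\mathbf C=\{\omega\in\mathbb R_+\times\mathcal C:\ w^0+|w|=1\},\qquad F(Y)\omega=\Big(w^0,\ f(y)w^0+\sum_i g_i(y)w^i\Big).$$
Norms of vectors are Euclidean. An *extended process* $z$ consists of a measurable control $\omega:[0,S]\to\mathbf C$ and the solution of
$$Y'=F(Y)\omega,\qquad Y(0)=(0,\check x).$$
We put $E(\omega)=Y(S)$ and $\beta(s)=\int_0^s|w|$. The process is *feasible* if $E(\omega)\in\mathcal S$ and $\beta(S)\le K$.

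The canonical parameter $s=t+\int_0^t|u|$ identifies strict-sense processes with the extended processes that have $w^0>0$ a.e., through $\omega=(1,u)/(1+|u|)$. In particular, $|u|\le N$ means $w^0\ge1/(N+1)$. The distance used in [9] is
$$\mathrm d(z_1,z_2)=|S_1-S_2|+\|\omega_1-\omega_2\|_{L^1(0,S_1\wedge S_2)}.$$
Objects attached to a reference process $\bar z$ carry a bar.

**Definition 1.1.** For a feasible extended process $\bar z$ and $N\ge1$, let
$$D(N)=\inf\{\mathrm d(z,\bar z):\ z\text{ is a feasible strict-sense process with }|u|\le N\text{ a.e.}\},$$
with $\inf\emptyset=+\infty$. We also set $N_j=2^{2^j}$.

The function $D$ is nonincreasing. If $D(N)\to0$, there is no local infimum gap at $\bar z$ for any continuous endpoint cost. The letters $c$ and $C$ denote positive constants that may depend on the data and on $\bar z$.

## 2. Some preliminaries

### 2.1. Lie brackets

Suppose that $\mathcal C$ contains $\pm\mathbf e_1,\dots,\pm\mathbf e_{m_1}$. Let $\mathbb B^0$ consist of $g_1,\dots,g_{m_1}$ and of those iterated Lie brackets of these fields in which each field has as many continuous derivatives as the bracket requires [1, Def. 1.5].

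We use the following asymptotic formula ([4]; see also [1, Sec. 5]). If $B\in\mathbb B^0$ has length $r$, there is a finite string of control values $(0,\pm\mathbf e_i)$, $i\le m_1$, which, each applied for a duration $\sigma$, moves $y$ to
$$y+\sigma^rB(y_*)+\sigma^r o(1)\qquad\text{as }(\sigma,y)\to(0,y_*).\tag{2}$$
The same holds for $-B$.

### 2.2. QDQ approximating cones

Cones are understood to contain the origin. We need only one consequence of the definition [13, 9] of a QDQ approximating cone $\mathcal K$ to $\mathcal S$ at a point $Y_*$. There are a convex cone $\Gamma$ in a Euclidean space and a linear map $\mathsf L$ with $\mathcal K=\mathsf L\Gamma$ such that, for every small $\delta>0$, some continuous map $G_\delta:\Gamma\cap B_\delta(0)\to\mathcal S$ satisfies
$$\sup_\gamma|G_\delta(\gamma)-Y_*-\mathsf L\gamma|=o(\delta).\tag{3}$$
If $\mathcal S$ coincides with an affine subspace near $Y_*$, the parallel linear subspace is a QDQ approximating cone.

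## 3. Main results

Our standing hypotheses are as follows.

**(H1)** The fields $f,g_1,\dots,g_m$ are $C^1$ and bounded, with bounded first derivatives.

**(H2)** $\mathcal C=\mathcal C_1\times\mathcal C_2$ is a closed cone, where $\mathcal C_1\subseteq\mathbb R^{m_1}$ contains the coordinate axes, $m_1\ge1$, and $\mathcal C_2$ contains no line.

We consider processes with $\bar\beta(\bar S)<K$. When $m_1=0$ or $\bar\beta(\bar S)=K$, the conditions of [9] involve no brackets.

**Definition 3.1.** Let $\bar z$ be feasible with $\bar\beta(\bar S)<K$, and let $\mathcal K$ be a QDQ approximating cone to $\mathcal S$ at $\bar Y(\bar S)$. An *abnormal multiplier* is a nonzero solution $P=(p_0,p)$ of $P'=-P\,\partial_Y\big(F(\bar Y)\bar\omega\big)$ such that:

- (a) $P(\bar S)\cdot v\ge0$ for all $v\in\mathcal K$;
- (b) $P(s)\cdot F(\bar Y(s))\omega\le0$ for all $s$ and all $\omega\in\mathbf C$, with equality for $\omega=\bar\omega(s)$ and a.e. $s$;
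- (c) $p(s)\cdot B(\bar y(s))=0$ for all $s$ and all $B\in\mathbb B^0$.

We call $\bar z$ *higher-order normal* if, for some $\mathcal K$, it has no abnormal multiplier.

**Remark 3.1.** These are exactly the multipliers of [9, Def. 3.1] with zero cost multiplier. The strengthened nontriviality required there follows from (b), and the remaining bracket identity follows by differentiating (c).

**Theorem 3.1 (Universal rate).** *Assume (H1)–(H2), and let $\bar z$ be a feasible, higher-order normal extended process with $\bar\beta(\bar S)<K$. Then, for some $j_0$,*
$$\sum_{j\ge j_0}D(N_j)^2<\infty .$$
*In particular, $D(N)=o\big((\log\log N)^{-1/2}\big)$.*

**Theorem 3.2 (Optimality).** *Let $k\ge2$ be an integer, and let $(a_j)_{j\ge1}$ be positive, nonincreasing and square summable. There are a system in $\mathbb R^6$ satisfying (H1), with $\mathcal C=\mathbb R^4$, $f\in C^{k-1}$ and $g_i\in C^\infty$, a target defined by three affine equations, and a feasible extended process $\bar z$ with $\bar\beta(\bar S)<K$, such that:*

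- *$\bar z$ is higher-order normal, even if (c) is imposed only for brackets of length at most $k$;*
- *$D(N_j)\ge c\,a_j$ for all $j\ge2$, with $c>0$.*

Thus a feasible process within distance $r$ of $\bar z$ can always be found with $|u|\le\exp\exp(o(r^{-2}))$ as $r\to0$. Taking $a_j=j^{-1/2}/\log(j+1)$ shows that the exponent $2$ cannot be lowered.

**Theorem 3.3 (Smooth and polynomial data).** *Let $\epsilon>0$. In each of the cases below there are a system in $\mathbb R^9$ satisfying (H1), with $\mathcal C=\mathbb R^5$, a target defined by three affine equations, and a feasible extended process with $\bar\beta(\bar S)<K$ that is higher-order normal by means of brackets of length at most $30$, such that, for all large $N$:*

- *(i) the fields are $C^\infty$, and $D(N)\ge(\log\log N)^{-1-\epsilon}$;*
- *(ii) the fields are polynomial on a ball containing all feasible trajectories, and $D(N)\ge N^{-\epsilon}$.*

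**Remark 3.2.** For $C^\infty$ data, these theorems place the critical exponent of $\log\log N$ between $1/2$ and $1$. We do not determine it, and we have not optimized the length $30$.

## 4. Proof of Theorem 3.1

### 4.1. Variations and set separation

We first arrange the usual variations so that the delays they cause do not depend on their parameters.

**Lemma 4.1.** *There are an integer $k\ge1$, a constant $\kappa>0$ and points $0<s_1<\dots<s_J<s_{J+1}=\bar S$ with the following property. For every small $\ell>0$ there is an $L^1$-continuous family of controls $\omega_\xi:[0,\bar S+J\ell]\to\mathbf C$, $\xi\in[0,1]^J$, such that:*

1. *$\omega_\xi=\bar\omega$ on $[0,s_1]$, and $\omega_\xi(s)=\bar\omega(s-i\ell)$ on $A_i=[s_i+(i+1)\ell,\ s_{i+1}+i\ell]$ for $1\le i\le J$;*
2. *every continuous map $\tilde E:[0,1]^J\to\mathbb R^{1+n}$ with $|\tilde E(\xi)-E(\omega_\xi)|\le\kappa\ell^k$ for all $\xi$ takes a value in $\mathcal S$.*

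*Proof.* Let $M(s)$ be the differential at $\bar Y(s)$ of the flow of $\bar\omega$ from $s$ to $\bar S$. For $0<s<\bar S$, consider the vectors
$$M(s)F(\bar Y(s))\omega,\qquad -M(s)F(\bar Y(s))\bar\omega(s),\qquad \pm M(s)\big(0,B(\bar y(s))\big).\tag{4}$$
Here $\omega\in\mathbf C$, $B\in\mathbb B^0$, and for the second type $s$ is a Lebesgue point of $\bar\omega$. If a covector $\bar P\ne0$ were nonpositive on these vectors and on $-\mathcal K$, then $\bar PM(s)$ would be an abnormal multiplier. So finitely many vectors $V_1,\dots,V_J$ from (4), together with finitely many from $-\mathcal K$, positively span $\mathbb R^{1+n}$.

Positive spanning is an open condition. Vectors of the first and third types depend continuously on $s$, and each $s$ gives at most one vector of the second type. We may therefore assume that the points $s_i$ attached to the $V_i$ are distinct and increasing. Let $k$ be the largest bracket length that occurs, or $1$ if none does.

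Represent the coordinate vectors and their opposites as nonnegative combinations, and split the coordinates of $v$ into positive and negative parts. This gives continuous, positively homogeneous maps $\xi(v)\in\mathbb R^J_+$ and $\gamma(v)\in\Gamma$ with
$$\sum_i\xi_i(v)V_i-\mathsf L\gamma(v)=v\qquad(v\in\mathbb R^{1+n}).\tag{5}$$

Put $\delta=c_0\ell^k$ and $\varepsilon_i=\delta\xi_i$. According to the type of $V_i$, modify the arc $\bar\omega|_{[s_i,s_i+\ell]}$ in one of three ways:

- prefix the constant value $\omega$ for a duration $\varepsilon_i$;
- delete its initial part of length $\varepsilon_i$;
- prefix the string in (2), with $\sigma=\varepsilon_i^{1/r}$.

For a small fixed $c_0$, the result has length at most $2\ell$. Bring its length to exactly $2\ell$ by prefixing $(0,\mathbf e_1)$ and $(0,-\mathbf e_1)$ for equal durations, which has no net effect on $Y$. This defines an $L^1$-continuous family satisfying property 1.

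The effect of the $i$-th modification is to insert into the reference flow, at $s_i$, a map of the form $Y\mapsto Y+\varepsilon_iM(s_i)^{-1}V_i+\varepsilon_io(1)$ as $(\varepsilon_i,Y)\to(0,\bar Y(s_i))$. The flow is $C^1$, so
$$E(\omega_\xi)=\bar Y(\bar S)+\delta\sum_i\xi_iV_i+o(\delta),\quad\text{uniformly in }\xi.\tag{6}$$

Choose $\varrho>0$ such that $\xi(v)\in[0,1]^J$ and $|\gamma(v)|<1$ whenever $|v|\le\varrho$, and let $\kappa=c_0\varrho/2$. By (3), (5) and (6), the continuous map
$$v\mapsto v-\delta^{-1}\big(\tilde E(\xi(v))-G_\delta(\delta\gamma(v))\big)$$
has norm at most $\varrho/2+o(1)$ on the ball $|v|\le\varrho$. For small $\ell$ it has a fixed point $v$ by Brouwer's theorem, and then $\tilde E(\xi(v))\in\mathcal S$. ∎

### 4.2. Three auxiliary lemmas

Fix an integer $R\ge\bar S+1$, and extend $\bar\omega$ to $[0,R]$ by the value $(1,0)$.

**Lemma 4.2.** *If $S\le R$ and $\omega_1,\omega_2:[0,S]\to\mathbf C$ are measurable, then*
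$$|E(\omega_1)-E(\omega_2)|\le C\sup_{s\le S}\Big|\int_0^s(\omega_1-\omega_2)\Big|.$$

*Proof.* Write
$$Y_1(s)-Y_2(s)=\int_0^s\big(F(Y_1)-F(Y_2)\big)\omega_2+\int_0^sF(Y_1)(\omega_1-\omega_2).$$
By (H1), $F(Y_1(\cdot))$ is bounded and Lipschitz, uniformly in $\omega_1$. Integrate the last term by parts and apply Gronwall's lemma. ∎

For an interval $I$, let $\mu_I$ be the distribution of $\bar\omega$ under normalized Lebesgue measure on $I$. Put $\ell_j=1/N_j$, so that $\ell_{j+1}=\ell_j^2$. Let $\mu_j(s)=\mu_I$, where $I$ is the dyadic interval of length $\ell_j$ containing $s$. With $\mathsf W$ denoting the $1$-Wasserstein distance, define
$$b_j=\int_0^R\mathsf W\big(\mu_j(s),\mu_{j+1}(s)\big)\,ds.$$

**Lemma 4.3.** $\sum_jb_j^2<\infty$.

*Proof.* Let $\mathcal Q_h$ be the partition of $[-2,2)^{1+m}$ into $2^{(m+1)h}$ equal half-open cubes, and put $\|\mu-\nu\|_h=\sum_{Q\in\mathcal Q_h}|\mu(Q)-\nu(Q)|$. Given a $1$-Lipschitz function $\varphi$, let $\varphi_h$ take on each $Q\in\mathcal Q_h$ the value of $\varphi$ at the center of $Q$. Then $\varphi_0$ is constant, $\varphi_h\to\varphi$, and $|\varphi_h-\varphi_{h-1}|\le C2^{-h}$. Kantorovich duality gives
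$$\mathsf W(\mu,\nu)\le C\sum_{h\ge1}2^{-h}\|\mu-\nu\|_h.\tag{7}$$

Fix $h$ and set
$$H_j=-\int_0^R\sum_{Q\in\mathcal Q_h}\mu_j(Q)\log\mu_j(Q)\,ds,\qquad 0\le H_j\le R(m+1)h\log2.$$
On each dyadic interval of length $\ell_j$, the measure $\mu_j$ is the average of $\mu_{j+1}$. Pinsker's inequality therefore yields
$$\int_0^R\|\mu_{j+1}-\mu_j\|_h^2\,ds\le2\int_0^R\sum_Q\mu_{j+1}(Q)\log\frac{\mu_{j+1}(Q)}{\mu_j(Q)}\,ds=2(H_j-H_{j+1}).$$
By the Cauchy–Schwarz inequality, $\sum_j\big(\int_0^R\|\mu_{j+1}-\mu_j\|_h\,ds\big)^2\le Ch$. Now (7) and Minkowski's inequality give $\big(\sum_jb_j^2\big)^{1/2}\le C\sum_h2^{-h}\sqrt h<\infty$. ∎

The next lemma produces a control that acts like a delayed copy of $\bar\omega$ but is close in $L^1$ to $\bar\omega$ itself.

**Lemma 4.4.** *Fix integers $J,q\ge1$. For large $j$ and $1\le i\le J$, there is a measurable map $\omega^{(i)}:[i\ell_j,R]\to\mathbf C$ such that*
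$$\Big|\int_A\big(\omega^{(i)}(s)-\bar\omega(s-i\ell_j)\big)ds\Big|\le C\ell_{j+q}\quad\text{for every subinterval }A,\tag{8}$$
$$\|\omega^{(i)}-\bar\omega\|_{L^1(i\ell_j,R)}\le C\big(\ell_{j-1}+b_{j-1}+\dots+b_{j+q-1}\big).\tag{9}$$

*Proof.* Put $\lambda=\ell_{j+q}$ and $h=i\ell_j$, which is a multiple of $\lambda$. Choose a Borel map $\pi:\mathbf C\to\mathbf C$ with finite range and $|\pi(\omega)-\omega|\le\lambda$.

For each dyadic interval $I\subset[h,R]$ of length $\lambda$, take an optimal coupling $(\theta_{aa'})$ of the finitely supported measures $\pi_\#\mu_I$ and $\pi_\#\mu_{I-h}$. Split $\{s\in I:\pi(\bar\omega(s))=a\}$ into sets of measure $\lambda\theta_{aa'}$, and let $\omega^{(i)}=a'$ on the set indexed by $a'$.

On $I$, the map $\omega^{(i)}$ has distribution $\pi_\#\mu_{I-h}$. Its mean on $I$ thus differs from that of $\bar\omega(\cdot-h)$ by at most $\lambda$. Any interval $A$ is a union of such intervals and at most two shorter ones, so (8) follows.

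Moreover, $\int_I|\omega^{(i)}-\bar\omega|\le\lambda\big(\mathsf W(\mu_I,\mu_{I-h})+3\lambda\big)$. Summing over $I$ and using the triangle inequality for $\mathsf W$, we get
$$\|\omega^{(i)}-\bar\omega\|_{L^1}\le3R\lambda+2(b_{j-1}+\dots+b_{j+q-1})+\int_h^R\mathsf W\big(\mu_{j-1}(s),\mu_{j-1}(s-h)\big)ds.$$
The last integrand is at most $2$. It vanishes outside a set of measure at most $Rh/\ell_{j-1}=Ri\ell_{j-1}$. This proves (9). ∎

### 4.3. Conclusion of the proof of Theorem 3.1

Apply Lemma 4.1 with $\ell=\ell_j$, and Lemma 4.4 with $2^q>k$. Let $\hat\omega_\xi$ equal $\omega^{(i)}$ on $A_i$ for $1\le i\le J$, and $\omega_\xi$ elsewhere. With $N=N_{j+q}$, set
$$\tilde\omega_\xi=\frac{N\hat\omega_\xi+(1,0)}{N+1}.\tag{10}$$
These controls take values in $\mathbf C$, satisfy $w^0\ge1/(N+1)$, and depend continuously on $\xi$ in $L^1$. By (8) and Lemma 4.2, for large $j$,
$$|E(\tilde\omega_\xi)-E(\omega_\xi)|\le C\ell_{j+q}=C\ell_j^{2^q}\le\kappa\ell_j^k.$$
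Hence $E(\tilde\omega_\xi)\in\mathcal S$ for some $\xi$. By (9), the corresponding process $z$ satisfies
$$\mathrm d(z,\bar z)\le C\big(\ell_{j-1}+b_{j-1}+\dots+b_{j+q-1}\big).$$
The right-hand side is square summable by Lemma 4.3. Since $\beta(S)\le\bar\beta(\bar S)+\mathrm d(z,\bar z)$, the process $z$ is feasible for large $j$, and so the same expression bounds $D(N_{j+q})$.

Finally, $D$ is nonincreasing, so square summability gives $jD(N_j)^2\to0$. The last assertion of the theorem follows. ∎

**Remark 4.1.** One can also skip Lemma 4.4 and use (10) with $\hat\omega_\xi=\omega_\xi$ and $\ell=(C/N)^{1/k}$. This gives a feasible process with $|u|\le N$ whose trajectory is uniformly within $O(N^{-1/k})$ of $\bar Y$, and whose endpoint is within $O(1/N)$ of $\bar Y(\bar S)$. If $\bar\omega$ has bounded variation, it also gives $D(N)=O(N^{-1/k})$. The slow rates are therefore specific to the distance $\mathrm d$ and to irregular reference controls.

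Running each modified arc of this process at double speed gives a non-canonical control at $L^1$-distance $O(N^{-1/k})$ from $\bar\omega$. By Theorem 3.2, the return to the canonical parameterization is not Hölder continuous in $L^1$. In particular, the linear estimate in the proof of [9, Lemma 4.3] cannot hold in general. That lemma needs only convergence to zero.

## 5. Proofs of Theorems 3.2 and 3.3

### 5.1. A common scheme

The examples have state $(\tau,x^1,x^2,x^3,e,Z)$, unconstrained control $u=(u^1,u^2,u^3,v)$, and $K=3$. The first five variables start from $0$ and obey
$$\dot\tau=1,\qquad\dot x^i=u^i,\qquad\dot e=(x^3)^2+\Pi(\tau,Z)-\chi(\tau)(x^1)^{k-1}u^2.\tag{11}$$
The equation for $Z$ involves only $(\tau,Z,v)$. The target is $\{\tau=T,\ x^3=1,\ e=0\}$, for some $T\ge1$. The function $\Pi$ is nonnegative. The function $\chi$ is smooth, with $\chi(0)=1$ and $0\le\chi\le1$ on $[0,T]$.

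The reference process has $\bar S=3$ and $\bar\beta(\bar S)\le2$. For $s\in[0,2]$, time runs from $0$ to $T$, only $v$ acts, and $\Pi=0$. For $s\in[2,3]$, the variable $x^3$ jumps from $0$ to $1$.

The systems will be triangular, so trajectories with $\tau\le T$ and $\beta\le3$ stay in a fixed ball. We multiply the fields by a nonnegative smooth cutoff equal to $1$ on a larger ball. This ensures (H1) and does not change the feasible processes.

**Lemma 5.1.** *The process $\bar z$ is higher-order normal by means of brackets of length at most $k$. Moreover, let $z$ be a feasible strict-sense process with $|u|\le N$, and set*
$$d=\mathrm d(z,\bar z),\qquad\ell(t)=\int_0^t|(u^1,u^2)|,\qquad b=\int_0^T\big((x^3)^2+\Pi\big)\,dt.$$
*Then $\ell(T)\le d$ and*
$$\frac1{3N}\le b\le\int_0^T\chi\,\ell^{k-1}\dot\ell\,dt\le d^k.\tag{12}$$

*Proof.* Let $\mathcal K$ be the subspace parallel to the target, and let $P$ be an adjoint solution satisfying (a), (b), and (c) for brackets of length at most $k$. Only the $\tau$, $x^3$ and $e$ components of $P(\bar S)$ can be nonzero. The component $p_e$ is constant, and
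$$\operatorname{ad}_{g_1}^{k-1}g_2=-(k-1)!\,\chi(\tau)\,\partial_e .$$
So (c) at $s=0$ gives $p_e=0$. The $\tau$ and $x^3$ components of the fields are constant near the trajectory, hence $P$ is constant. Condition (c) for $g_3$ gives $p_{x^3}=0$, and (b) then gives $p_\tau=0$. Thus $P=0$.

The bound $\ell(T)\le d$ holds because $\bar w^1=\bar w^2=0$. The first inequality in (12) follows from $x^3(t)\ge1-N(T-t)$. The others follow from $e(T)=0$ and $|x^1|\le\ell$. ∎

By (12), a process can pay for a tracking error $b$ only by using $(u^1,u^2)$, and this delays it. We now choose $\Pi$ so that a delay cannot be concealed.

### 5.2. Proof of Theorem 3.2

**Step 1: scales and amplitudes.** Put $r=k-\frac12$ and $\eta=10^{-3}$. Fix $\gamma\in(1,k/r)$ and an integer $q$ with $\gamma^q\ge2$. For $i\ge1$ let
$$\nu_i=\Big\lceil\frac{2\gamma^i}{\gamma-1}\Big\rceil,\qquad\lambda_i=2^{-\nu_i},\qquad\alpha_i=c_1\Big(a_{\lceil i/q\rceil}+\frac1i\Big),$$
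where $c_1>0$ is chosen so that $\sum\alpha_i^2\le1/128$. Note that $\nu_{i+1}>\nu_i\ge\gamma^{i+1}$ and $\nu_{i+1}/\nu_i\to\gamma$.

**Step 2: the reference control.** We define functions $\vartheta_i$ vanishing outside $[1,2]$, starting from $\vartheta_0=\frac12$ on $[1,2]$. Let $\mathcal A_i$ be the family of dyadic intervals $I=[s_I,s_I+\lambda_i)\subset[1,2]$ on which $|\vartheta_{i-1}-\frac12|\le\frac18$. Set
$$\vartheta_i=\vartheta_{i-1}+\alpha_i\sum_{I\in\mathcal A_i}\sigma_Ih_I .$$
Here $h_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The signs $\sigma_I=\pm1$ are chosen in Step 3.

For any choice of signs, $\vartheta_{i-1}$ is constant on dyadic intervals of length $\lambda_i$, and $\frac14\le\vartheta_i\le\frac34$ on $[1,2]$. Orthogonality gives $\int_1^2(\vartheta_{i-1}-\frac12)^2\le\frac1{128}$. By Chebyshev's inequality, $\mathcal A_i$ contains at least half of the $1/\lambda_i$ intervals.

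Let $\vartheta$ be the $L^2$-limit of the $\vartheta_i$, and let $X$ and $X_i$ be the primitives of $\vartheta$ and $\vartheta_i$ that vanish at $0$. They agree at all multiples of $\lambda_{i+1}$, so
$$|X-X_i|\le\lambda_{i+1}.\tag{13}$$

**Step 3: the signs.** Suppose $\vartheta_{i-1}$ is fixed. Write $\lambda=\lambda_i$, $\alpha=\alpha_i$, $M=1/\lambda$, $\varepsilon=\eta\alpha\lambda$, and
$$\mathcal H\varphi(s)=2\varphi(s+\lambda/2)-\varphi(s)-\varphi(s+\lambda).$$
For any choice of signs at this and later levels,
$$\mathcal HX(s_I)=\mathcal HX_i(s_I)=\alpha\lambda\sigma_I\qquad(I\in\mathcal A_i).\tag{14}$$

A *delay profile* is a family $L_I=\lambda+n_I\varepsilon$, $I\in\mathcal A_i$, where the integers $n_I\in[0,2\eta M]$ are nondecreasing from left to right. The number of profiles is at most
$$\binom{M+\lfloor2\eta M\rfloor}{M}\le(501e)^{M/500}<e^{M/32}.$$
We claim that the signs can be chosen so that, for every profile,
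$$\sigma_I\,\mathcal HX_i(s_I-L_I)\le0\quad\text{for at least }M/8\text{ intervals }I\in\mathcal A_i.\tag{15}$$

Choose the signs independently and uniformly, and fix a profile. Since $L_I\ge\lambda$, the number $\mathcal HX_i(s_I-L_I)$ depends only on the signs to the left of $I$. With the convention $\operatorname{sgn}0=1$, the events $\sigma_I\ne\operatorname{sgn}\mathcal HX_i(s_I-L_I)$ are therefore independent and have probability $\frac12$. There are at least $M/2$ of them. By Hoeffding's inequality [7], fewer than a quarter of them occur with probability at most $e^{-M/16}$. A union bound over the profiles proves the claim.

**Step 4: the system.** Let $Z=\zeta\in\mathbb R$, with $\dot\zeta=v$ and $\zeta(0)=0$. On $[0,2]$ take $\bar\omega=(1-\vartheta,0,0,0,\vartheta)$, so that $T=3/2$. Choose $\chi$ vanishing on $[\frac12,\infty)$.

Since $0\le\vartheta\le1$, the function $\Delta(\tau,\zeta)=\zeta-X(\tau+\zeta)$ is $1$-Lipschitz. Its zero set $\Sigma$ contains the reference curve $(\bar\tau,\bar\zeta)$. By [15, Ch. VI, Thm. 2], there is a function $\rho$, smooth off $\Sigma$, that satisfies $\operatorname{dist}(\cdot,\Sigma)\le\rho\le C\operatorname{dist}(\cdot,\Sigma)$ and whose derivatives of order $l$ are $O(\operatorname{dist}(\cdot,\Sigma)^{1-l})$. Set $\Pi=\rho^r$. Then $\Pi\in C^{k-1}$, $\Pi=0$ on $\Sigma$, and $\Pi\ge|\Delta|^r$.

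**Step 5: every nearby feasible process is delayed.** Take $z$ as in Lemma 5.1 with $d\le d_0$, where $d_0$ is small and independent of $N$. We view all variables as functions of $s\in[0,2]$, and define the delay
$$L(s)=s-\tau(s)-\zeta(s)=\int_0^s(|w|-w^4).$$
Then
$$0\le L'\le2|\omega-\bar\omega|,\qquad\Delta(s)=\zeta(s)-X(s-L(s)),\qquad\int_0^2|\Delta|^rw^0\,ds\le b,\tag{16}$$
and $\Delta$ is $1$-Lipschitz in $s$.

By (12), $\ell(\frac12)\ge b^{1/k}$. Since $\tau(1)\ge1-d\ge\frac34$, there is $s'\le1$ with $\tau(s')\ge\frac12$ and $|\Delta(s')|^r\le4b$. As $X=0$ on $(-\infty,1]$, we have $\Delta(s')=\zeta(s')$. Hence
$$L(1)\ge L(s')\ge b^{1/k}-(4b)^{1/r}\ge\tfrac12b^{1/k},$$
because $r<k$ and $b\le d_0^k$.

Let $i$ be the least index with $\lambda_i\le\frac12b^{1/k}$, and use the notation of Step 3 at this level. Then $L\ge\lambda$ on $[1,2]$, and $i$ is as large as we wish if $d_0$ is small. Since $b<(2\lambda_{i-1})^k$ and $k/\gamma>r$, we have $b\le\lambda^{r+\theta}$ for a fixed $\theta>0$. Also $\alpha_i\ge c_1/i$, whereas $\lambda_i^\theta$ and $\lambda_{i+1}/\lambda_i$ decay faster than any power of $1/i$. For small $d_0$ it follows that
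$$b\le\eta M\varepsilon^{r+1},\qquad\lambda_{i+1}\le\varepsilon.\tag{17}$$

**Step 6: the lower bound.** Suppose that $d\le\eta^2\alpha$. Call $I\in\mathcal A_i$ *good* if
$$\int_I|\omega-\bar\omega|\le\varepsilon\qquad\text{and}\qquad\int_I|\Delta|^rw^0<\varepsilon^{r+1}.$$
By (16) and (17), at most $2\eta M$ intervals of $\mathcal A_i$ are not good.

On a good interval, $|\Delta|\le9\varepsilon$. Otherwise $|\Delta|>\varepsilon$ on a subinterval of length $8\varepsilon$. Since $\bar w^0\ge\frac14$, the integral of $w^0$ over that subinterval is at least $2\varepsilon-\varepsilon=\varepsilon$, which contradicts the second condition.

On $[1,2]$ we have $\lambda\le L\le2d\le2\eta M\varepsilon$. Therefore $n_I=\lfloor(L(s_I)-\lambda)/\varepsilon\rfloor$ defines a delay profile. On a good interval, (16) gives $|L-L_I|\le3\varepsilon$. Together with (13) and (17), this yields
$$|\zeta(s)-X_i(s-L_I)|\le13\varepsilon\qquad(s\in I).$$
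Hence $|\mathcal H\zeta(s_I)-\mathcal HX_i(s_I-L_I)|\le52\varepsilon$. On the other hand, (14) gives
$$|\mathcal H\zeta(s_I)-\alpha\lambda\sigma_I|\le\int_I|w^4-\vartheta|\le\varepsilon.$$
So $\sigma_I\mathcal HX_i(s_I-L_I)\ge\alpha\lambda(1-53\eta)>0$ on every good interval. Since $2\eta<\frac18$, this contradicts (15). We conclude that $d>\eta^2\alpha_i$.

Now let $N=N_j$ with $j\ge2$. By (12) and the choice of $i$, we have $\lambda_{i-1}>\frac12(3N_j)^{-1/k}$. Thus $\gamma^i\le\nu_{i-1}\le2^j$, and so $i\le qj$. It follows that
$$D(N_j)\ge\min\{d_0,\eta^2\alpha_{qj}\}\ge c\,a_j.\qquad∎$$

### 5.3. Proof of Theorem 3.3

Let $k=30$ and $T=1$. Let $\Lambda:[0,1)\to[0,\infty)$ be a smooth, convex, increasing bijection such that $\lambda=e^{-\Lambda}$ extends smoothly to $\mathbb R$. Put
$$\phi(t)=\int_0^te^\Lambda,\qquad t_a=\Lambda^{-1}(a).$$
In (11) take $Z=(\zeta,q)\in\mathbb C^2$, $v\in\mathbb C$, $\Pi=|q|^2$ and $\chi=\lambda^k$, with
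$$\dot\zeta=(\mathrm i+\lambda'(\tau))v,\qquad\dot q=\lambda(\tau)v-\zeta,\qquad(\zeta,q)(0)=(1,0).\tag{18}$$
The reference control is $\bar v=e^{\mathrm i\phi}$, which gives $\bar\zeta=\lambda e^{\mathrm i\phi}$ and $\bar q=0$. (Bars still denote reference quantities.) For $s<2$, its canonical form is $\bar\omega(s)=\frac12(1,0,0,0,e^{\mathrm i\phi(s/2)})$.

**Lemma 5.2.** *There is $d_0>0$, independent of $N$, such that every process as in Lemma 5.1 with $d\le d_0$ satisfies*
$$d\ge10^{-3}(t_{5a}-t_{4a})\qquad\text{for some }a\in\big[1,\tfrac1{30}\log(3N)\big].$$

*Proof.* Define $a$ by $b=e^{-30a}$. By (12), $a\le\frac1{30}\log(3N)$ and $e^{-a}\le d$, so $a$ is large when $d_0$ is small. Put $h=t_{5a}-t_{4a}$ and $I=[t_{2a},t_{3a}]$. Convexity gives $t_{4a}-t_{3a}\ge h$, and $\Lambda'\le a/h$ on $I$. Suppose that $d<10^{-3}h$. We work in the original time $t$.

**Step 1: the delay.** Define
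$$L(t)=\int_0^t\big(|u|-\operatorname{Re}(ve^{-\mathrm i\phi})\big),\qquad\Theta(t)=\int_0^t\big(ve^{-\mathrm i\phi}-1\big).$$
Then $L$ is nondecreasing, and the canonical parameter is
$$s(t)=2t+L(t)+\operatorname{Re}\Theta(t).\tag{19}$$
Since $\chi\le b$ on $[t_a,1]$, splitting the integral in (12) at $t_a$ gives $kb\le\ell(t_a)^k+b$. Hence $\ell(t_a)\ge e^{-a}$. Also $\dot\ell^{\,2}\le|u|^2-|v|^2\le2|u|\dot L$ and $\int_0^1|u|\le3$. The Cauchy–Schwarz inequality yields
$$L(t_a)\ge e^{-2a}/6.\tag{20}$$

**Step 2: the tracking error.** Let $A=\zeta e^{-\mathrm i\phi}/\lambda$. By (18), $A(0)=1$ and
$$\dot A=(\mathrm i+\lambda')\lambda^{-2}e^{-\mathrm i\phi}\dot q,\qquad ve^{-\mathrm i\phi}=A+\lambda^{-1}e^{-\mathrm i\phi}\dot q.$$
Integrate the terms containing $\dot q$ by parts. Since $\lambda$ is decreasing and $\lambda',\lambda''$ are bounded on $[0,1]$, we obtain
$$|A(t)-1|\le C\frac{|q(t)|}{\lambda(t)^2}+C\frac{\|q\|_{L^1}}{\lambda(t)^3},\qquad|\Theta(t)|\le\frac{|q(t)|}{\lambda(t)}+C\frac{\|q\|_{L^1}}{\lambda(t)^3}.$$
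As $\|q\|_{L^1}\le b^{1/2}=e^{-15a}$, it follows that
$$\int_0^{t_{3a}}|\Theta|\le Ce^{-6a},\qquad\int_0^{t_{4a}}|\Theta|\le Ce^{-3a}.\tag{21}$$

For $s\le2$ we have $|y^0(s)-s/2|\le d$, and $t_{4a}<1-d$. So $s(t)<2$ and $|s(t)/2-t|\le d$ for $t\le t_{4a}$. The interval $[t_{3a},t_{4a}]$ has length at least $h\ge e^{-a}$. By (21), it contains a point where $|\Theta|\le Ce^{-2a}\le d$. Evaluating (19) at that point gives
$$L(t_{3a})\le3d.\tag{22}$$

**Step 3: the phases must nearly agree.** For $t\in I$, put
$$\psi(t)=\phi\big(t+L(t)/2\big)-\phi(t).$$
Both $s(t)/2$ and $t+L(t)/2$ are at most $t_{4a}$. By (19) and (21),
$$\int_I\big|\phi(s/2)-\phi(t+L/2)\big|\,dt\le e^{4a}\int_I|\Theta|\le d.\tag{23}$$

Consider the unit vectors $\mathbf n=(0,0,0,e^{\mathrm i\phi(t)})$ and $\mathbf n'=(0,0,0,e^{\mathrm i\phi(s(t)/2)})$, and let $\rho=|u-\frac12(1+|u|)\mathbf n'|$. The change of variable $ds=(1+|u|)\,dt$ shows that $\int_I\rho\,dt\le d$. Comparing norms gives $\big||u|-1\big|\le2\rho$, hence $|u-\mathbf n'|\le2\rho$. The map $u\mapsto|u|-u\cdot\mathbf n$ is $2$-Lipschitz, so $1-\mathbf n'\cdot\mathbf n\le\dot L+4\rho$. Together with (22) and (23), this yields
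$$\int_I(1-\cos\psi)\,dt\le8d.\tag{24}$$

**Step 4: the phases drift apart.** Since $\dot L\ge0$ and $\Lambda$ is convex, a.e. on $I$ we have
$$\dot\psi\ge e^{\Lambda(t+L/2)}-e^{\Lambda(t)}=\int_t^{t+L/2}\Lambda'e^\Lambda\ge\Lambda'(t)\,\psi .$$
By (20) and (22), $\frac1{12}\le\psi\le e^{4a}$ on $I$.

Let $U$ be the set of real numbers within $\pi/16$ of $2\pi\mathbb Z$. It is periodic and has density $1/16$. With $G=\{t\in I:\psi(t)\in U\}$, we get
$$\int_G\Lambda'\,dt\le\int_G\frac{\dot\psi}\psi\,dt\le\int_{U\cap[1/12,\,e^{4a}]}\frac{dx}x\le\frac a4+C\le\frac a2 .$$
But $\int_I\Lambda'=a$ and $\Lambda'\le a/h$ on $I$, so $|I\setminus G|\ge h/2$. Now (24) gives
$$d\ge\frac{1-\cos(\pi/16)}{16}\,h>10^{-3}h,$$
a contradiction. ∎

To conclude the proof of Theorem 3.3, fix an integer $\nu>1/\epsilon$.

For (i), take $\Lambda(t)=\exp\big((1-t)^{-\nu}\big)-e$, and extend $\lambda$ by zero for $t\ge1$. Then $t_a=1-(\log(a+e))^{-1/\nu}$. By the mean value theorem, $t_{5a}-t_{4a}\ge c(\log(5a+e))^{-1-1/\nu}$ for $a\ge1$. Lemma 5.2 gives
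$$D(N)\ge c(\log\log N)^{-1-1/\nu}\qquad\text{for large }N.$$

For (ii), take $\lambda(t)=(1-t)^\nu$, which makes (11) and (18) polynomial. Then $t_{5a}-t_{4a}=e^{-4a/\nu}(1-e^{-a/\nu})$, and Lemma 5.2 gives
$$D(N)\ge cN^{-2/(15\nu)}.$$

Since $1/\nu<\epsilon$, both assertions follow. ∎
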